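# Online Causal Inference from Biased Batches with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveillance data seldom arrive in random order. Shi and Luo (2021) showed that a treatment effect can be updated from a fixed number of summary statistics and keep the limit law of the offline estimator. They also argued that biased batches do no harm when the pooled sample is representative. We show that their recursion can be inconsistent when arrival depends on covariates, and we construct an estimator that has the offline limit law under every covariate-driven order. The working models may be nonconvex and need not be identified. If they have $p$ parameters and $r>p/2$ derivatives in those parameters, the estimator stores a fixed number of integers, or $O(\log N)$ bits after $N$ records, which is the optimal order. For every $r$, the minimax error with $M\gtrsim\log^2N$ bits is $N^{-1/2}+(NM)^{-2r/(2r+p)}$ up to logarithmic factors, so the threshold $p/2$ is sharp. Reproducing the whole offline parameter vector is more expensive: for $r>1$ it takes $N^{p/(2r)}$ bits, up to logarithmic factors.

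## 1 Introduction

A monitoring system that cannot keep patient records must carry their information forward in summary form. Aggregated, cumulative and renewable estimating equations do this by linearizing each batch at the estimate available when it arrives (Lin and Xi, 2011; Schifano et al., 2016; Luo and Song, 2020). Shi and Luo (2021) applied the renewable recursion to the stacked estimating equations of causal inference. For independent and identically distributed records, their Theorems 2.1 and 2.2 give consistency and asymptotic normality with the offline variance.

Later work has removed limits on the number of batches in high-dimensional regression (Gao et al., 2026) and has adapted expectile regression to abnormal batches (Cao and Wang, 2026). A second line of work averages doubly robust scores whose nuisance functions are fitted on earlier records (van der Laan and Lendle, 2014; Kato et al., 2020). Lee and Ma (2024) bound the error of such averages by the regret of an online learner. These results do not say whether accurate nuisance fits can be maintained in fixed memory when the covariates arrive in an unfavorable order.

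### 1.1 Biased batches in safety monitoring

Vaccines reach elderly and high-risk recipients first. The pooled sample may eventually represent the target population, although no batch and no early part of the stream does. Early records therefore cannot be discarded, and they cannot be trusted to identify the nuisance parameters.

Shi and Luo address this situation through their Theorem 2.3, which says that the averaged offline estimating function is $o_p(1)$ at the online estimator. That statement gives no limit law, and Example 1 below shows that it need not survive sorting by a covariate.

One remedy is to store a polynomial approximation of the estimating function over the whole parameter space, in the spirit of Huggins et al. (2017). For models with $p$ parameters and $r$ derivatives this takes about $N^{p/(2r)}$ numbers. It gives up the fixed size of the summary, which is the main attraction of renewable estimation.

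### 1.2 Statistical contributions

We make three contributions.

(i) For the augmented inverse probability of treatment weighting (AIPTW) estimator of the average treatment effect (ATE), we extend the conclusion of Shi and Luo's Theorem 2.2 to all covariate-driven orders. The result includes a finite-sample bound and uses no identifiability, convexity or nonsingularity condition. A fixed number of summaries suffices when $r>p/2$.

(ii) We prove a matching lower bound for all procedures. When $r<p/2$, root-$N$ estimation needs $N^{p/(4r)-1/2}$ bits, and our estimator attains the offline limit law with that memory up to logarithmic factors.

(iii) We show that the extension cannot hold in fixed memory for the full parameter vector. For that target the cost $N^{p/(2r)}$ of polynomial approximation is unavoidable.

We know of no earlier result of these kinds, but several ingredients are borrowed. The sequential score is the online one-step construction of van der Laan and Lendle (2014). Our nuisance fits combine the forecaster of Vovk (2001) and Azoury and Warmuth (2001) with ideas from memory-bounded prediction: sample candidates at several time scales, group them, and keep the best one once it is found (Peng and Zhang, 2023; Peng and Rubinstein, 2023). The regret bounds in the last two papers are at least of order $\sqrt N$, whereas we need $o(\sqrt N)$, so we prove the required bound directly.

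The lower bounds combine the hide-and-seek problem of Shamir (2014), the index problem (Kremer et al., 1999), and a confounding perturbation of the kind used by Robins et al. (2009). The information inequality follows Acharya et al. (2020) and Barnes et al. (2020).

Section 2 presents the setting, the estimator, its large sample properties and a sequential test. Section 3 discusses limitations. The proofs are in the Appendix.

## 2 Methods

### 2.1 Review of offline and renewable estimators

A record $O=(X,A,Y)$ consists of covariates in an arbitrary measurable space, a binary treatment and an outcome. The ATE is $\Delta=\mathbb E[Y(1)-Y(0)]$.

Fix $r>0$ and let $\ell=\lceil r\rceil-1$. For a function $f$ on $[0,1]^p$, let $\|f\|_r$ be the largest among the sup norms of its partial derivatives of order at most $\ell$ and the $(r-\ell)$-Hölder constants of those of order $\ell$.

**Assumption 1 (Pooled sample).** The records $O_1,\dots,O_N$ are i.i.d., $Y=Y(A)$, and $(Y(0),Y(1))$ is independent of $A$ given $X$.

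**Assumption 2 (Working models).** For known measurable functions $e,m$ and unknown $\alpha_0,\beta_0\in[0,1]^p$,
$$\mathbb P(A=1\mid X)=e(X;\alpha_0),\qquad \mathbb E[Y\mid A,X]=m(A,X;\beta_0).$$
For a known $B\ge2$ and all $a,x,\alpha$,
$$|Y|\le B,\qquad \|e(x;\cdot)\|_r\le B,\qquad \|m(a,x;\cdot)\|_r\le B,\qquad 1/B\le e(x;\alpha)\le1-1/B.$$

Other parameter boxes and unequal dimensions are handled by rescaling and padding. No smoothness in $x$ is required. Remark 2.2.2 allows unbounded data.

**Assumption 3 (Covariate-driven arrival).** Each record arrives once. The index of the next record is a measurable function of $X_1,\dots,X_N$, of the records that have already arrived, and of an auxiliary variable independent of the sample. The stream is cut into consecutive batches $\mathcal D_1,\mathcal D_2,\dots$ of arbitrary sizes.

This permits sorting by any function of the covariates, and changing priorities in response to past outcomes. From now on $O_t$ denotes the $t$-th record to arrive.

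An *$M$-bit procedure* keeps a state in $\{0,1\}^M$. It replaces the state by a function of the old state, the current batch, the batch number and fresh random numbers. Its output is a possibly randomized function of the final state. Computation within an update is not charged.

Offline estimators solve $U^\star(\theta)=\sum_tU(O_t;\theta)=0$, where $\theta$ collects the nuisance parameters and $\Delta$. The nuisance rows of $U$ are
$$g(X)\{A-e(X;\alpha)\}\qquad\text{and}\qquad h(A,X)\{Y-m(A,X;\beta)\}$$
for chosen $\mathbb R^p$-valued functions $g,h$. Write $e=e(X;\alpha)$ and $m_a=m(a,X;\beta)$. Inverse weighting (IPTW) stacks the first block with $AY/e-(1-A)Y/(1-e)-\Delta$. G-computation stacks the second with $m_1-m_0-\Delta$. AIPTW stacks both with $\varphi-\Delta$, where
$$\varphi(O;e,m_0,m_1)=m_1-m_0+\frac{A(Y-m_1)}{e}-\frac{(1-A)(Y-m_0)}{1-e}.$$

Let $\varphi_t$ be this score at $O_t$ and the true nuisance values, and put
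$$\bar\Delta=\frac1N\sum_{t=1}^N\varphi_t,\qquad \sigma^2=\operatorname{var}\,\varphi\{O;e(X;\alpha_0),m(0,X;\beta_0),m(1,X;\beta_0)\}.$$
The oracle $\bar\Delta$ is an i.i.d. average with mean $\Delta$ and does not depend on the order. Under the usual regularity conditions the offline AIPTW estimator equals $\bar\Delta+o_p(N^{-1/2})$. Thus $\sigma^2$ is the AIPTW variance in Shi and Luo's theorem. It is also the nonparametric efficiency bound (Hahn, 1998).

With $U_j(\theta)=\sum_{t\in\mathcal D_j}U(O_t;\theta)$ and Jacobian $\dot U_j$, the renewable estimator solves
$$\sum_{j<b}\dot U_j(\tilde\theta_j)(\tilde\theta_b-\tilde\theta_{b-1})+U_b(\tilde\theta_b)=0.\tag{1}$$

**Example 1 (A representative pooled sample is not enough).** Let $X$ be uniform on $\{0,1\}$, with known propensities $1/4$ at $X=0$ and $1/2$ at $X=1$. Take
$$m(a,0;\beta)=a\sin\beta,\qquad m(a,1;\beta)=a\beta,\qquad h(a,x)=a,\qquad\beta_0=2\pi.$$
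Let $Y=0$ when $X=0$, and let $Y$ have bounded noise when $X=1$. Then $\Delta=\pi$. The population estimating function for $\beta$ is $-\frac18\sin\beta+\frac14(2\pi-\beta)$. Its derivative is at most $-1/8$, so the offline problem is regular and has a unique root.

Send the stratum $X=0$ first, in batches that do not mix the strata and with a treated subject in the first batch. Start Newton's method at $\beta=0$. The iterate stays at $0$ throughout this stratum, and there $\sin\beta$ and $\beta$ have the same value and derivative. Hence (1) coincides with the recursion for the wrong model $m=a\beta$.

For that model $U$ is affine in $\theta$, so the recursion returns its exact offline fit. It follows that $\tilde\beta\to\mathbb E[Y\mid A=1]=4\pi/3$ in probability. Online G-computation converges to $4\pi/3\ne\Delta$. Online AIPTW uses a wrong regression and has asymptotic variance above $\sigma^2$. The first stratum has the same law under $\beta_0=0$, so nothing in it could have indicated the correct branch.

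### 2.2 A strategy for biased batches

The ATE requires accurate nuisance *values* at the records as they pass. These can be obtained even when the nuisance *parameters* cannot yet be located. We first describe a forecaster for this purpose.

At step $t$ the forecaster is shown a function $f_t$ on $[0,1]^p$ with $\|f_t\|_r\le1$. It issues $F_t\in[0,1]$ and then sees $Z_t\in\{0,1\}$, whose conditional mean is $f_t(\gamma_0)$ for an unknown $\gamma_0$. It has two integer tuning parameters $K,S\ge1$.

**Stages and cells.** The forecaster starts afresh in stages of lengths $H=1,2,4,\dots$. In a stage of length $H$, set
$$\nu=\lceil(HS)^{1/(2r+p)}\rceil,\qquad T=\lceil\nu^{2r}\rceil,\qquad Q=\lceil T^{1/K}\rceil,\qquad\lambda=C_0\log(2HS),$$
where $C_0=C_0(p,r)$ is fixed in Section A.1. Divide $[0,1]^p$ into $\nu^p$ equal cubes, called cells. Divide the cells into $G=\lceil\nu^p/S\rceil$ groups of at most $S$ cells. Rounding inside the forecaster is toward zero, to a multiple of $1/T$.

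**Learners.** For a given cell, let $\chi_t$ be the rounded vector of the $q=\binom{p+\ell}{\ell}$ partial derivatives of $f_t$ of order at most $\ell$ at its center. Started at time $s$, the cell forecasts
$$\chi_t^{\sf T}\Big(I+\sum_{i=s}^t\chi_i\chi_i^{\sf T}\Big)^{-1}\sum_{i=s}^{t-1}Z_i\chi_i,\tag{2}$$
clipped to $[0,1]$ and rounded. The *learner* of a group averages the forecasts of its cells and rounds the result. The weights are proportional to $\exp(-\frac12\times\text{squared loss accumulated since }s)$.

**Search over groups.** One group is the *incumbent*; initially it is arbitrary. A stage is divided into epochs. An epoch ends after $T$ steps, at an alarm, or at the end of the stage.

1. At the start of an epoch, restart the incumbent's learner. Its forecasts are the output $F_t$.
2. For each level $k=1,\dots,K$, cut the $T$ scheduled steps of the epoch into consecutive blocks of length $Q^k$, the last possibly shorter. At the start of each block, draw a uniformly random *challenger* group and start a learner for it.
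3. At the end of a block, raise an alarm if the incumbent's squared loss on that block exceeds the challenger's by more than $4\lambda$.
4. If any alarm is raised at a step, choose the next incumbent uniformly from $K+1$ candidates: the challengers of the $K$ blocks containing that step, and one new uniformly random group. Without an alarm the incumbent is retained.

Only $K+1$ learners run at any time.

**The estimator.** Run two forecasters. The first is shown $\{1+e(X_t;\cdot)/B\}/2$, and its response is a Bernoulli draw with mean $(1+A_t/B)/2$. The second is shown $\{1+m(A_t,X_t;\cdot)/B\}/2$, and its response is a Bernoulli draw with mean $(1+Y_t/B)/2$.

Map forecasts back by $F\mapsto B(2F-1)$. Let $\hat e_t$ be the first forecast, clipped to $[1/B,1-1/B]$. Let $\hat m_{a,t}$ be the forecast that the second would issue if $A_t$ were $a$. Both values are computed before its state is updated. Put
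$$\hat\varphi_t=\varphi(O_t;\hat e_t,\hat m_{0,t},\hat m_{1,t}).$$
Round $\hat\varphi_t$ to a multiple of $1/H$, and keep the running sum $R_t$ and running sum of squares $V_t$ of the rounded scores. Our estimators are
$$\tilde\Delta=R_N/N,\qquad\tilde\sigma^2=V_N/N-\tilde\Delta^2.$$
Records are handled one at a time, so batch boundaries play no role.

### 2.3 Large sample properties

Define
$$\kappa=\frac{2r}{2r+p},\qquad\rho_N=K^2(NS)^{1/K}\log^2(2NS)\,\big\{(NS)^{-\kappa}+N^{-1}\big\}.$$

**Theorem 2.1.** *Under Assumptions 1–3, the procedure stores at most $C\{KS\log(2NS)+\log B\}$ bits, and*
$$\mathbb E\max_{t\le N}\frac1N\Big|R_t-\sum_{i\le t}\varphi_i\Big|\le CB^4\rho_N,\qquad \mathbb E\max_{t\le N}\frac1N\Big|V_t-\sum_{i\le t}\varphi_i^2\Big|\le CB^6\sqrt{\rho_N}.$$
*The constant $C$ depends only on $p$ and $r$.*

**Remark 2.1.1.** The estimator is doubly robust. Suppose that only one working model is correct, while the bounds in Assumption 2 hold for both models and the true propensity lies in $[1/B,1-1/B]$. Then $\mathbb E|\tilde\Delta-\Delta|=O(\sqrt{\rho_N})$.

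**Theorem 2.2.** *Let Assumptions 1–3 hold with $\sigma\ge\sigma_0>0$, and tune the procedure as follows.*

*(a) If $r>p/2$, take $S=1$ and any fixed $K>2(2r+p)/(2r-p)$. The procedure then stores a fixed number of integers, $O(\log N)$ bits in all, and does not need to know $N$.*

*(b) If $r\le p/2$, take $K=\lceil\log N\rceil$ and $S=\lceil N^{p/(4r)-1/2}(\log N)^{5/\kappa}\rceil$. It then stores $N^{p/(4r)-1/2}(\log N)^{O(1)}$ bits.*

*In both cases,*
$$\sqrt N(\tilde\Delta-\bar\Delta)\overset p\to0,\qquad\tilde\sigma-\sigma\overset p\to0,\qquad\sqrt N(\tilde\Delta-\Delta)/\tilde\sigma\overset d\to\mathcal N(0,1).$$
*For fixed $p,r,B,\sigma_0$, the convergence is uniform over working models, distributions, arrival rules and batch sizes.*

**Remark 2.2.1.** Suppose Assumption 2 holds for every $r$, with $B$ depending on $r$. Taking $r$ and $K$ large in Theorem 2.1 gives $\mathbb E|\tilde\Delta-\bar\Delta|=O(N^{-1+\delta})$ with $O(\log N)$ bits, for any $\delta>0$.

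**Remark 2.2.2.** In case (a), boundedness can be replaced by moments. Let $Y$ be unbounded, and let the bounds on $e$ and $m$ hold at $x$ with $B(x)$ in place of $B$. Suppose $Y$ and $B(X)$ have moments of all orders, and run the procedure with $B=2N^\delta$ for a small $\delta=\delta(p,r,K)>0$. The conclusions then hold for each such distribution, uniformly over arrival rules, with $O(\log N)$ bits. This covers logistic propensities and linear regressions with Gaussian covariates and errors.

The next theorem shows that these memory requirements cannot be improved, apart from the logarithms in case (b).

**Theorem 2.3.** *(a) Under Assumptions 1–3, there is $C=C(p,r,B)$ such that, for $N\ge3$ and $M\ge C\log^2N$, a suitable choice of $K,S$ gives an $M$-bit procedure with*
$$\mathbb E|\tilde\Delta-\Delta|\le C\{N^{-1/2}+(NM)^{-\kappa}\log^6N\}.$$

*(b) For every $p,r$ there is one pair of working models, with $B=4$, having the following property. For each batch size $n_0$ there is $c=c(p,r,n_0)>0$ such that, for all $N,M\ge1$, the output $\check\Delta$ of every $M$-bit procedure satisfies*
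$$\mathbb P\Big(|\check\Delta-\Delta|\ge c\big\{N^{-1/2}+(NM)^{-\kappa}+2^{-M}\big\}\Big)\ge\frac13$$
*under some distribution obeying Assumptions 1–2. The arrival rule sends one covariate stratum before another, each in batches of size $n_0$ except possibly its last.*

**Remark 2.3.1.** Root-$N$ accuracy therefore requires both $M\gtrsim\log N$ and $M\gtrsim N^{p/(4r)-1/2}$. For $r\ge1$ the polynomial cost is caused by the order of arrival. Half of each hard population lies in a stratum where both models are linear with a full-rank design. Under random arrival, running means from that stratum give nuisance values with mean squared error $O(1/t)$. The argument of Section A.2 then yields the oracle limit with $O(\log N)$ bits.

We finally return to the pooled estimating equation and the full vector $\theta$. Let $\hat\theta$ denote the offline estimator.

**Theorem 2.4.** *Let $r>1$, let Assumptions 1–2 hold, and let the entries of $g,h$ be bounded by $B$.*

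*(a) Consider IPTW, G-computation, or the nuisance rows of AIPTW. For every $\eta\in(0,1)$ and every order of arrival, $O\{\eta^{-p/r}\log(2N/\eta)\}$ bits suffice to return $\check\theta$ with $\|N^{-1}U^\star(\check\theta)\|_\infty\le\eta$ whenever $U^\star$ has a root.*

*(b) There are working models and functions $g,h$ with $B=4$, a family of distributions, and $c>0$ with the following properties, for each of the three estimators. Uniformly over the family, the offline root exists and is unique with probability tending to one. For large $N$, any $M$-bit procedure satisfying*
$$\mathbb P\big(\|\check\theta-\hat\theta\|_\infty\le cN^{-1/2}\big)\ge3/4$$
*throughout the family, under all covariate-driven orders, has $M\ge cN^{p/(2r)}$. Only the family of distributions depends on $N$.*

**Remark 2.4.1.** Take $\eta=N^{-1/2}/\log N$ in (a). Suppose the offline root exists with probability tending to one, and the population equation has a unique root, which is interior and has nonsingular Jacobian. Then $\check\theta$ and $\hat\theta$ have the same first-order expansion (van der Vaart, 1998, Theorems 5.9 and 5.21). For AIPTW under Assumption 3, append $\tilde\Delta$ as the last coordinate. So $p/(2r)$ is the exact memory exponent for the full vector, against $\max\{p/(4r)-1/2,0\}$ for the ATE.

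### 2.4 Sequential testing

With biased batches, an interim estimate refers to the subjects enrolled so far. A null hypothesis that keeps its meaning at every interim time is
$$H_0:\ m(1,X;\beta_0)=m(0,X;\beta_0)\quad\text{almost surely}.$$
Information need not accrue evenly, so we measure it by $V_t$. Fix $v,z>0$ in advance. Reject $H_0$ at the first $t\le N$ with $V_t\le vN$ and $|R_t|\ge z\sqrt{vN}$.

**Corollary 2.5.** *Under $H_0$ and the conditions of Theorem 2.2, for any sequence of arrival rules,*
$$\limsup_{N\to\infty}\mathbb P(\text{reject})\le\mathbb P\Big(\sup_{u\le1}|\mathbb B_u|\ge z\Big),$$
*where $\mathbb B$ is standard Brownian motion.*

## 3 Discussion

Covariate-biased batches can defeat local linearization. For smooth working models, the offline limit law of the ATE estimator can nevertheless be recovered from a summary of fixed size. The reason is that the bias of the AIPTW score is a product of two forecast errors, and these can be kept small without locating the parameters.

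The results are theoretical and treat $p$ as fixed. The number of stored integers is of order $Kq^2$, which can be exponential in $p$, and we have not studied the procedure numerically. The lower bounds concern the worst case over models that are smooth in the parameter. They use covariates whose description length grows with $N$, and particular models may be cheaper.

At $r=p/2$ we determine the memory only up to a power of $\log N$. We also leave open the optimal memory for root-$N$ inference when one working model is wrong, or when a record's arrival depends on its own treatment or outcome.

## Appendix

Unless stated otherwise, $C$ denotes constants depending only on $p$ and $r$.

### A.1 Accuracy of the forecaster

**Lemma A.1.** *Let $(\mathcal F_t)$ be a filtration independent of the forecaster's random choices. Suppose $f_t$ is $\mathcal F_{t-1}$-measurable with $\|f_t\|_r\le1$, and $Z_t\in\{0,1\}$ is $\mathcal F_t$-measurable with $\mathbb E[Z_t\mid\mathcal F_{t-1}]=\mu_t=f_t(\gamma_0)$. Then $\mathbb E\sum_{t\le N}(F_t-\mu_t)^2\le CN\rho_N$.*

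We use two published bounds, both valid for every data sequence.

- Suppose $\|\chi_t\|_\infty\le1$ and $|Z_t|\le1$. Over at most $T$ steps, the squared loss of (2) exceeds that of any linear forecast $w^{\sf T}\chi_t$ by at most $\|w\|_2^2+q\log(1+T)$ (Vovk, 2001, Theorem 1).
- For forecasts and responses in $[0,1]$, exponential weighting of $S$ forecasts at rate $1/2$ has squared loss within $2\log S$ of the best of them (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

*Proof.* Consider one stage, with at most $H$ steps. For a forecast sequence $F$ and an interval $I$, write
$$\mathcal E(F;I)=\sum_{t\in I}(F_t-\mu_t)^2,\qquad\mathcal L(F;I)=\sum_{t\in I}\{(Z_t-F_t)^2-(Z_t-\mu_t)^2\}.$$
Let $F^{\Gamma,s}$ be the forecasts of the learner for group $\Gamma$, started at $s$ and run for at most $T$ steps. They are predictable functions of the data, whether or not the procedure runs that learner.

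Choose a cell containing $\gamma_0$, with center $\gamma_c$, and let $\Gamma^*$ be its group. Using the features of this cell, put $F^\circ_t=w^{\sf T}\chi_t$, where $w_k=(\gamma_0-\gamma_c)^k/k!$ for multi-indices $|k|\le\ell$. Then $\|w\|_2^2\le q$. Taylor's theorem gives $|F_t^\circ-\mu_t|\le C\nu^{-r}+q/T\le C\nu^{-r}$. Hence $\mathcal E(F^\circ;I)\le C$ whenever $|I|\le T$.

*Step 1: concentration.* For predictable $F$ and $d_t=F_t-\mu_t$,
$$\mathcal L(F;I)=\mathcal E(F;I)-2\sum_{t\in I}d_t(Z_t-\mu_t).$$
By Hoeffding's lemma, $\exp\{\pm2d_t(Z_t-\mu_t)-d_t^2/2\}$ has conditional mean at most one. Markov's inequality therefore gives, outside an event of probability $2e^{-x}$,
$$\tfrac12\mathcal E(F;I)-x\le\mathcal L(F;I)\le\tfrac32\mathcal E(F;I)+x.\tag{3}$$

Take $x=\log(4GH^4)$. Let $\Omega$ be the event that (3) holds for $F^\circ$ and all $F^{\Gamma,s}$, on all intervals where they are defined. There are at most $2GH^3$ such pairs, so $\mathbb P(\Omega^c)\le1/H$. The event $\Omega$ depends only on the data. In Steps 2–4 we fix data in $\Omega$, and probabilities refer to the forecaster's choices.

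*Step 2: the correct group.* Clipping does not increase the loss, and each of the two roundings of forecasts adds at most $2/T$ per step. For an interval $I$ starting at $s$ with $|I|\le T$, the two published bounds give
$$\mathcal L(F^{\Gamma^*,s};I)\le\mathcal L(F^\circ;I)+q+q\log(1+T)+2\log S+4.$$
Both $x$ and $\log(1+T)$ are at most $C\log(2HS)$. By (3), we can fix $C_0(p,r)$ so that $\lambda\ge\max(x,1)$ and
$$\mathcal E(F^{\Gamma^*,s};I)\le\lambda.\tag{4}$$
Since $\mathcal E$ is a sum of nonnegative terms, (4) also holds on all subintervals.

Call a block *completed* if its epoch lasts through the block's final step. Call a completed block *heavy* if the incumbent's error $\mathcal E$ on it exceeds $15\lambda$, and *light* otherwise. Inequalities (3) and (4) have two consequences.

- If the incumbent is $\Gamma^*$, its loss on any block exceeds the challenger's by at most $\frac32\lambda+2x<4\lambda$. So there is no alarm for the rest of the stage.
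- If a heavy block has challenger $\Gamma^*$, the loss difference exceeds $\frac{15}2\lambda-\frac32\lambda-2x\ge4\lambda$. So there is an alarm.

*Step 3: alarms and heavy blocks are few.* Let $E_t$ be the event that there is an alarm at $t$ and $\Gamma^*$ is selected. By the first consequence, the events $E_t$ are disjoint. The new random candidate gives
$$\mathbb P(E_t)\ge\frac{\mathbb P(\text{alarm at }t)}{(K+1)G}.$$

For heavy blocks, imagine that an independent challenger is drawn in advance for every possible epoch start, level and block. Condition on the start and the incumbent of the epoch in progress at $t$. These determine whether a heavy block ends at $t$. If one does, take the one of lowest level.

A challenger affects the procedure only at the end of its block or at an alarm, and an alarm ends the epoch. The conditioning event therefore does not involve this block's challenger, which is still uniform. By the second consequence,
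$$\mathbb P(E_t)\ge\frac{\mathbb P(\text{a heavy block ends at }t)}{(K+1)G}.$$
Let $n_{\rm al}$ count the alarm times, and let $n_{\rm hv}$ count the times at which a heavy block ends. Summing over $t$ shows that each has expectation at most $(K+1)G$.

*Step 4: the total error.* Regard single steps as blocks of level $0$; these are light. The blocks of an epoch form a tree with a single root at level $K$, and each node has at most $Q$ children. The steps actually played in the epoch are partitioned by its maximal light blocks. Each such block is of one of three kinds.

- It is the root. This happens in at most $H/T$ epochs.
- Its parent is heavy. The stage has at most $Kn_{\rm hv}$ heavy blocks.
- Its parent was begun but not completed. An epoch has at most $K$ such parents, and it has any only if it was cut short. At most $n_{\rm al}+1$ epochs are cut short.

The error of the stage is therefore at most
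$$15\lambda\{H/T+QK(n_{\rm hv}+n_{\rm al}+1)\}.$$

Now average over the data. The event $\Omega^c$ contributes at most $1$, so the expected error of the stage is at most $C\lambda(H/T+QK^2G)$. The tuning gives
$$H/T\le H(HS)^{-\kappa},\qquad G\le1+2^pH(HS)^{-\kappa},\qquad Q\le C(HS)^{1/K}.$$
There are at most $\log_2(2N)$ stages, each with $H\le N$. Since $\kappa<1$, summing over them proves the lemma. ∎

### A.2 Proof of Theorem 2.1

Each running cell stores the two sums in (2) and its accumulated loss. Each block stores one loss difference. All these entries are multiples of $T^{-2}$ bounded by $T$, so each is stored exactly in $O(\log(2NS))$ bits. The same holds for group labels and counters. The sums $R_t,V_t$ take $O(\log(2NB))$ bits. This proves the memory bound.

Let $\mathcal H_{t-1}$ be generated by all covariates, the auxiliary arrival variable, the first $t-1$ records with their Bernoulli responses, and the random choices of both forecasters, drawn in advance. Given all covariates, the treatment–outcome pairs of different subjects are independent. The event that specified subjects fill positions $1,\dots,t$ involves only the pairs of the first $t-1$ of them. Hence, given $\mathcal H_{t-1}$, the pair $(A_t,Y_t)$ has the population law of $(A,Y)$ given $X=X_t$. The values $\hat e_t,\hat m_{0,t},\hat m_{1,t}$ are $\mathcal H_{t-1}$-measurable.

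Lemma A.1 thus applies to both forecasters. In each case $\mathcal F_{t-1}$ omits the forecasters' choices, and for the second it also includes $A_t$. Write $e_t,m_{a,t}$ for the true nuisance values. Each treatment has conditional probability at least $1/B$, so
$$\mathbb E\sum_t(\hat e_t-e_t)^2\le CB^2N\rho_N,\qquad\mathbb E\sum_t\sum_a(\hat m_{a,t}-m_{a,t})^2\le CB^3N\rho_N.\tag{5}$$

Let $D_t=\hat\varphi_t-\varphi_t$. Direct calculation gives
$$\mathbb E[D_t\mid\mathcal H_{t-1}]=(\hat e_t-e_t)\Big\{\frac{\hat m_{1,t}-m_{1,t}}{\hat e_t}+\frac{\hat m_{0,t}-m_{0,t}}{1-\hat e_t}\Big\}\tag{6}$$
and
$$|D_t|\le2B^3|\hat e_t-e_t|+(1+B)\sum_a|\hat m_{a,t}-m_{a,t}|.$$
By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_t\big|\mathbb E[D_t\mid\mathcal H_{t-1}]\big|\le CB^4N\rho_N,\qquad\mathbb E\sum_tD_t^2\le CB^8N\rho_N.$$
Doob's inequality for the martingale part now gives
$$\mathbb E\max_{t\le N}\Big|\sum_{i\le t}D_i\Big|\le CB^4\big(N\rho_N+\sqrt{N\rho_N}\big).$$
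Rounding the scores adds at most $\log_2(2N)$. Since $N\rho_N\ge\log^2(2N)$, the first bound of the theorem follows. The second follows from $|\hat\varphi_t^2-\varphi_t^2|\le6B^2|D_t|$, the Cauchy–Schwarz inequality and the same rounding bound. ∎

For Remark 2.1.1, one factor in (6) is bounded and the other satisfies (5). The martingale part has bounded increments. Hence $\mathbb E|\tilde\Delta-\Delta|=O(\sqrt{\rho_N}+N^{-1/2})=O(\sqrt{\rho_N})$.

### A.3 Proofs of Theorem 2.2, Remark 2.2.2 and Corollary 2.5

*Theorem 2.2.* In case (a), $\rho_N=O(N^{1/K-\kappa}\log^2N)$ and $1/K<\kappa-1/2$. In case (b), $(NS)^{1/K}=O(1)$ and $(NS)^{-\kappa}\le N^{-1/2}\log^{-5}N$, so $\rho_N=O(N^{-1/2}/\log N)$. In both cases $\sqrt N\rho_N\to0$.

The pooled oracle scores are bounded and i.i.d. The result follows from Theorem 2.1, the Berry–Esseen theorem for their mean, and Chebyshev's inequality for their second moment. All these bounds have the stated uniformity. ∎

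*Remark 2.2.2.* Put $L=N^\delta$. We build a bounded distribution close to the true one. Condition $X$ on $B(X)\le L$, and define
$$Y^\circ=Y1\{|Y|\le L\},\qquad m^\circ=\mathbb E[Y^\circ\mid A,X],\qquad d=m(A,X;\beta_0)-m^\circ.$$
Replace $Y^\circ$ by $2L\operatorname{sign}(d)$ with conditional probability
$$\frac{|d|}{2L-\operatorname{sign}(d)\,m^\circ}\le\min(1,|d|/L).$$
This restores the conditional mean, so the new distribution satisfies Assumption 2 with $B=2L$ and the same nuisance functions.

By the moment conditions, its total variation distance from the true distribution is $o(1/N)$. The two samples can therefore be coupled to agree with probability tending to one. The procedure may be defined arbitrarily on samples that violate its bounds.

Choose $\delta$ so that $L^4\rho_N=o(N^{-1/2})$ and $L^6\sqrt{\rho_N}=o(1)$. Theorem 2.1 and the coupling give $\tilde\Delta-\bar\Delta=o_p(N^{-1/2})$ and $V_N-\sum_t\varphi_t^2=o_p(N)$ under the true distribution. The oracle score has finite variance, so the central limit theorem and the law of large numbers finish the proof. ∎

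*Corollary 2.5.* Under $H_0$ the $\varphi_t$ are bounded martingale differences. Append independent random signs after time $N$, and let $\Lambda_t$ be the accumulated conditional variance. We use the following form of the martingale invariance principle (Durrett and Resnick, 1978): martingales with uniformly vanishing increments and infinite total conditional variance, indexed by accumulated conditional variance, converge weakly to Brownian motion. It applies to the partial sums divided by $\sqrt{vN}$.

Doob's inequality gives $\max_{t\le N}|\sum_{i\le t}\varphi_i^2-\Lambda_t|=O_p(\sqrt N)$. Fix $\delta\in(0,z)$. By Theorem 2.1, outside an event of vanishing probability, rejection implies that $|\sum_{i\le t}\varphi_i|\ge(z-\delta)\sqrt{vN}$ at some $t$ with $\Lambda_t\le(1+\delta)vN$. Let $N\to\infty$ and then $\delta\downarrow0$. ∎

### A.4 Proof of Theorem 2.3

*Part (a).* Take $K=\lceil\log N\rceil$ and
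$$S=\min\big\{\lfloor M/(C'\log^2N)\rfloor,\ \lceil N^{p/(2r)}\rceil\big\},$$
with $C'=C'(p,r,B)$ large enough for the memory bound. Then $\rho_N\le C\log^4N\,\{(NS)^{-\kappa}+N^{-1}\}$. If the first entry attains the minimum, $(NS)^{-\kappa}=O\{(NM)^{-\kappa}\log^2N\}$. Otherwise $(NS)^{-\kappa}\le N^{-1}$. Combine Theorem 2.1 with $\mathbb E|\bar\Delta-\Delta|\le3B^2N^{-1/2}$.

For part (b) we need a standard information inequality.

**Lemma A.2.** *Let $\xi\in\mathbb R^n$ satisfy $\mathbb Ee^{a^{\sf T}\xi}\le e^{\tau^2\|a\|_2^2/2}$ for all $a$, and let $W$ take at most $2^M$ values. Then $\mathbb E\|\mathbb E[\xi\mid W]\|_2^2\le2\tau^2M$.*

*In particular, let $\xi$ be uniform on $\{\pm1\}^n$ and $J$ uniform on $\{1,\dots,n\}$. Suppose $J$ and any further side information are jointly independent of $(\xi,W)$. Then a guess of $\xi_J$ based on $W$, $J$ and the side information is correct with probability at most $\frac12+\sqrt{M/(2n)}$.*

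*Proof.* Put $z(w)=\mathbb E[\xi\mid W=w]$. Jensen's inequality gives
$$e^{a^{\sf T}z(w)}\le e^{\tau^2\|a\|_2^2/2}/\mathbb P(W=w).$$
Taking $a=z(w)/\tau^2$ yields $\|z(w)\|_2^2\le2\tau^2\log\{1/\mathbb P(W=w)\}$. Average over $w$ and bound the entropy by $M$. For the second claim, the best guess succeeds with probability $\frac12+\frac1{2n}\sum_j\mathbb E|z_j(W)|$. Apply the Cauchy–Schwarz inequality with $\tau=1$. ∎

*The working models.* Fix an infinitely differentiable $\psi:\mathbb R^p\to[0,1]$, supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. For an integer $\nu\ge1$, put $n=\nu^p$ and $\varepsilon=c_1\nu^{-r}$. For the $n$ cells $j\in\{0,\dots,\nu-1\}^p$, put $\psi_j(\gamma)=\psi(\nu\gamma-j)$.

The covariate space is countable and has two strata. An *easy* covariate is an integer $k\in\{1,\dots,p\}$, with
$$e(k;\alpha)=\tfrac14+\tfrac12\alpha_k,\qquad m(a,k;\beta)=\tfrac14+\tfrac12a\beta_k.$$
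A *hard* covariate is $x=(\nu,s,\omega)$ with $s,\omega\in\{\pm1\}^n$, and
$$e(x;\alpha)=\frac12+\frac\varepsilon2\sum_js_j\psi_j(\alpha),\qquad m(a,x;\beta)=\frac12+\frac12\sum_j\omega_j\{\varepsilon s_j-\varepsilon^2(2a-1)\}\psi_j(\beta).$$

The bumps have disjoint supports, so derivatives of order $i\le\ell+1$ of the perturbations are bounded by $Cc_1\nu^{i-r}$. Interpolating between $i=\ell$ and $i=\ell+1$ bounds their Hölder constants by $Cc_1$. For small $c_1=c_1(p,r)\le1/8$, Assumption 2 therefore holds with $B=4$. Potential outcomes are Bernoulli with means $m(a,X;\beta_0)$, independent of $A$ given $X$.

Let $\alpha_0=\beta_0$ be the center of cell $j$, and write $u=2A-1$ and $v=2Y-1$. Given a hard covariate, the likelihood ratio of $(u,v)$ against two independent fair signs is
$$(1+\varepsilon us_j)\{1+v\omega_j(\varepsilon s_j-\varepsilon^2u)\}=1+s_j\{\varepsilon u+(\varepsilon-\varepsilon^3)\omega_jv\}.\tag{7}$$
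This averages to one over $s_j$: the confounding exactly cancels the treatment effect $-\omega_j\varepsilon^2$ in the marginal law of $(A,Y)$.

*The terms $N^{-1/2}$ and $2^{-M}$.* Put all mass on the easy stratum and take $\beta_0=(y,\dots,y)$, so that $\Delta=y/2$. The samples under $y=1/2$ and $y=1/2+N^{-1/2}/4$ have Kullback–Leibler divergence at most $1/16$, and hence total variation distance below $1/3$. Under one of them the error is at least $N^{-1/2}/16$ with probability at least $1/3$.

Next take $2^{M+1}$ values $\Delta_i\in[0,1/2]$ spaced $2^{-M-2}$ apart. The events $\{|\check\Delta-\Delta_i|<2^{-M-3}\}$ are disjoint, and the law of $\check\Delta$ given the final state does not depend on $i$. Summing over states, the probabilities of these events under their respective distributions add up to at most $2^M$. One of them is therefore at most $1/2$.

*The term $(NM)^{-\kappa}$.* We may assume $(NM)^\kappa\le N$, since otherwise $N^{-1/2}$ dominates. Take $\nu=\lceil C_1(NM)^{1/(2r+p)}\rceil$. Then $\varepsilon^2NM/n\le C_1^{-(2r+p)}$ and $M/n\le C_1^{-p}$. For large $C_1=C_1(p,r,n_0)$,
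$$n_0\varepsilon\le\frac18,\qquad4n_0\varepsilon\sqrt{NM/n}\le\frac1{12},\qquad\sqrt{M/(2n)}\le\frac1{12}.\tag{8}$$

Draw a cell $J$ and a vector $\omega$ uniformly and independently, once for the whole population. Let $\alpha_0=\beta_0$ be the center of cell $J$. With probability $1/2$ a covariate is easy and uniform. Otherwise it is $(\nu,s,\omega)$ with a fresh uniform $s$. Then
$$\Delta=\Delta_J-\omega_J\varepsilon^2/2,$$
where $\Delta_J$ depends only on $J$. The hard records arrive first. Condition on their number.

Fix $\omega$. Let $P_j$ be the law of the sequence of states during the hard batches when $J=j$. Let $P_\varnothing$ be its law under the *null*, in which the hard pairs $(u,v)$ are fair signs independent of everything else.

For one batch, let $1+\xi_j$ be the product of the ratios (7). Then
$$|\xi_j|\le(1+2\varepsilon)^{n_0}-1\le4n_0\varepsilon\le\tfrac12.$$
Under the null and given the pairs $(u,v)$, the $\xi_j$ are centered and independent across $j$. By Hoeffding's lemma, $\xi$ satisfies the hypothesis of Lemma A.2 with $\tau=4n_0\varepsilon$.

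Given the previous state, the ratio of the probabilities of the next state $w$ under $P_j$ and $P_\varnothing$ is $1+z_j(w)$, where $z_j(w)=\mathbb E_\varnothing[\xi_j\mid w]$. We have $\mathbb E_\varnothing z_j=0$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. The one-step divergences from the null, summed over $j$, are thus at most $\mathbb E_\varnothing\|z\|_2^2\le32n_0^2\varepsilon^2M$. The chain rule gives
$$\sum_j\operatorname{KL}(P_\varnothing\,\|\,P_j)\le32n_0^2\varepsilon^2MN.$$
By Pinsker's inequality and (8), $n^{-1}\sum_j\operatorname{TV}(P_\varnothing,P_j)\le1/12$ for every $\omega$.

Let $W$ be the state after the last hard batch. Given $J$, the easy records are independent of $(\omega,W)$, and we keep their law unchanged under the null. Passing to the null therefore changes the joint law of $\omega$, $J$, $W$ and the easy records by at most $1/12$ in total variation.

Under the null, $J$ and the easy records are jointly independent of $(\omega,W)$. By Lemma A.2 and (8), the guess $\operatorname{sign}(\Delta_J-\check\Delta)$ equals $\omega_J$ with probability at most $7/12$ under the null, and hence at most $2/3$ under the true law. This guess is correct whenever $|\check\Delta-\Delta|<\varepsilon^2/2$. So for some $(J,\omega)$, the error is at least $\varepsilon^2/2\ge c(NM)^{-\kappa}$ with probability at least $1/3$.

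The largest of the three terms is at least a third of their sum, which proves (b). ∎

### A.5 Proof of Theorem 2.4

*Part (a).* Apart from the known term $-\Delta$, each row under consideration is a function of $\alpha$ alone or of $\beta$ alone. Its norm $\|\cdot\|_r$ is bounded in terms of $p,r,B$.

Use a grid of $O(\eta^{-p/r})$ cells. For each row and cell, accumulate the Taylor coefficients of order at most $\ell$, rounded to a mesh that is a small constant times $\eta$. Each sum takes $O\{\log(2N/\eta)\}$ bits. For suitable constants, the resulting piecewise polynomial is uniformly within $\eta/2$ of $N^{-1}U^\star$. Return a point where it has sup norm at most $\eta/2$. Any root of $U^\star$ is such a point.

*Part (b).* Use the models of Section A.4. Let $\mathbf i_k$ be the $k$-th unit vector. Set $g(k)=\mathbf i_k$ on the easy stratum, $g=\mathbf i_1$ on the hard stratum, and $h(a,x)=a\,g(x)$. Take $\nu=\lceil(100N)^{1/(2r)}\rceil$, so that $\varepsilon\asymp N^{-1/2}$ and $\varepsilon\sqrt N\le1/10$.

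Draw $J$ and $s$ uniformly and independently, once for the whole population, and let $\omega=(1,\dots,1)$. Half of the population has the single hard covariate $(\nu,s,\omega)$, and the other half is uniform on the easy stratum. Both true parameters are the center of cell $J$. The hard records arrive first, and no batch mixes the strata.

Let $\alpha^\circ,\beta^\circ$ solve the linear equations obtained by setting $\varepsilon=0$ in the pooled nuisance equations. They depend on the treatments, outcomes, strata and easy covariates, and can be computed without $s$. Both lie within $O_p(N^{-1/2})$ of the truth. The actual equations are
$$\alpha=\alpha^\circ-\zeta\varepsilon\sum_js_j\psi_j(\alpha)\,\mathbf i_1,\qquad\beta=\beta^\circ-\zeta'\sum_j(\varepsilon s_j-\varepsilon^2)\psi_j(\beta)\,\mathbf i_1.$$
Here $\zeta$ is the number of hard records divided by the number with $X=1$, and $\zeta'$ is the same ratio among treated records. With probability tending to one, uniformly in $(J,s)$, both ratios lie in $[1/2,3p]$.

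Since $r>1$, we have $\varepsilon\nu\to0$ and $N^{-1/2}=o(1/\nu)$. The first fact makes both right-hand sides contractions, so the roots are unique. The second places the points
$$\hat\alpha=\alpha^\circ-\zeta\varepsilon s_J\,\mathbf i_1,\qquad\hat\beta=\beta^\circ-\zeta'(\varepsilon s_J-\varepsilon^2)\,\mathbf i_1$$
in the region where $\psi_J=1$, with probability tending to one. They are then the roots, and the last row determines $\hat\Delta$.

Each of the three estimators includes $\hat\alpha$ or $\hat\beta$. If $\|\check\theta-\hat\theta\|_\infty\le\varepsilon/4$, then $s_J$ equals $\operatorname{sign}(\alpha_1^\circ-\check\alpha_1)$ or $\operatorname{sign}(\beta_1^\circ-\check\beta_1)$, respectively. For small $c$, the assumed accuracy thus gives a guess of $s_J$ that is correct with probability at least $3/4-o(1)$.

Now replace the hard pairs $(u,v)$ by independent fair signs. By (7), the chi-squared divergence per record is at most $2\varepsilon^2$. The joint law therefore changes by at most $\varepsilon\sqrt N\le1/10$ in total variation.

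Under this null, condition on the number of hard records and on all their pairs $(u,v)$. The vector $s$ is still uniform. If $W$ is the state after the hard stratum, then $J$ and the easy records are jointly independent of $(s,W)$. Lemma A.2 gives
$$\frac34-o(1)\le\frac12+\sqrt{\frac M{2n}}+\frac1{10}.$$
Hence $M\ge cn\ge cN^{p/(2r)}$ for large $N$. ∎
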